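# One Geometric Series for the Stochastic Evolution of Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

Three folk results are proved for rules that evolve according to their performance in randomly drawn games: iteratively dominated rules vanish, limits of interior paths are Nash equilibria, and asymptotically stable pure equilibria are stochastically asymptotically stable. The results are due to Germano (2004). All three are shown to follow from a single geometric series, without a law of large numbers, a maximal inequality, or a martingale theorem. A further claim of that paper, concerning the Hannan set, is shown to be false.

**Keywords** Rules, evolutionary dynamics, exponential weights, dominance, stochastic stability. *JEL Classification* C72, C73, D83.

## 1 Introduction

We study the model of Germano (2004), in which a new game is drawn in each period and players shift weight toward the rules that did well in it. The expected payoffs of the rules define an average game. The main result of that paper is a folk theorem in three parts, its Propositions 1 to 3, linking the random process to dominance and equilibrium in the average game.

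We give one short proof of all three parts, keeping their numbering. While a rule does uniformly worse in expectation than some alternative, a small power of its relative weight shrinks geometrically in mean. The sum of these powers over time therefore has a finite mean, which is small if the rule starts out rare. Finiteness of the sum makes its terms tend to zero, and this gives extinction. Smallness of the sum makes all its terms small at once, and this gives stability.

The argument also yields slightly more than the original. It covers domination by mixed rules and random limits, dispenses with regularity of the equilibrium, and bounds the probability of escape.

Earlier proofs, for this model and its relatives, fall into two groups. The first separates drift from noise and controls the noise by limit theorems. Germano (2004) uses a strong law for dependent variables for the first two parts. For the third he uses two auxiliary processes, time blocks of growing length, and the Hoeffding–Azuma inequality. Zheng, Li, Lessard, and Tao (2017), in the tradition of Karlin and Liberman (1974), obtain local stability for two types from the strong law and Egorov's theorem. Giannou, Vlatakis-Gkaragkounis, and Mertikopoulos (2021), working with vanishing step sizes, combine maximal inequalities, a martingale strong law, and martingale convergence. D'Andrea, Gensbittel, and Renault (2024) identify the random limits of exponential weights through Lévy's extension of the Borel–Cantelli lemma.

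The second group, which is closest to this paper, uses Lyapunov functions; see Hofbauer and Imhof (2009) and Mertikopoulos and Moustakas (2010) for continuous time. In discrete time, Benaïm and Schreiber (2019) combine small powers with ergodic measures to obtain escape bounds of the same form as ours for general ecological models. Kroumi (2026, Result 1) treats a resident and one mutant by exponential estimates and stopped supermartingales. Hirota (2026, Remark A.2) uses an exponential supermartingale and Ville's maximal inequality.

Thus the small power is a known device, as is the summing of a drift inequality (Meyn and Tweedie (1993)). The relative weight we use comes from the deterministic theory of dominance (Akin (1980), Samuelson and Zhang (1992), Cabrales and Sobel (1992)). The simplification here is that one series replaces both the limit theorem and the maximal inequality, and serves for the global and the local results alike. Beyond independence, the only probability used is that expectations of nonnegative variables can be summed, together with Markov's inequality.

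Section 2 sets out the model. Section 3 gives the proofs, followed by a counterexample to Germano's Proposition 4, on which the folk theorem does not depend. Section 4 concludes.

## 2 Framework and Preliminary Notions

Fix a finite set $I$ of players, each with finitely many strategies. Let $G$ be a compact set of games with these players and strategies, viewed as payoff arrays, and let $\mu$ be a probability measure on $G$. A **rule** for player $i$ is a measurable map assigning a mixed strategy of $i$ to each $\gamma\in G$.

Player $i$ has a finite set $R_i=\{r^i_1,r^i_2,\dots\}$ of rules, and $\mathcal R_i$ is the simplex of mixed rules. Put $R=\times_iR_i$ and $\mathcal R=\times_i\mathcal R_i$. For $\rho\in\mathcal R$, the weight on $r^i_k$ is $\rho^i_k$. Neighborhoods are relative to $\mathcal R$, and $\|\cdot\|$ is the maximum norm.

Write $u^i(r;\gamma)=\gamma^i(r(\gamma))$ for the payoff of $i$ when the rule profile $r$ is used in the game $\gamma$, and extend $u^i(\cdot\,;\gamma)$ multilinearly to $\mathcal R$.

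**Definition 1** *The **average game** $\gamma_\infty$ has strategy sets $R_i$ and payoffs*
$$\gamma^i_\infty(\rho)=\int_G u^i(\rho;\gamma)\,d\mu(\gamma).$$

**Definition 2** *Let $\alpha^i:\mathcal R\to(0,\infty)$ be continuous for each $i$, and let $\gamma_0,\gamma_1,\dots$ be independent draws from $\mu$. The **stochastic dynamics** starting at $\rho_0\in\mathcal R$ is*
$$\rho^i_{k,t+1}=\frac{\rho^i_{k,t}\exp\big(\alpha^i(\rho_t)\,u^i(r^i_k,\rho^{-i}_t;\gamma_t)\big)}{\sum_j\rho^i_{j,t}\exp\big(\alpha^i(\rho_t)\,u^i(r^i_j,\rho^{-i}_t;\gamma_t)\big)}.\tag{1}$$
*The **average dynamics** is the same recursion with $\gamma^i_\infty$ in place of $u^i(\cdot\,;\gamma_t)$.*

These are Germano's aggregate log-monotonic dynamics. He subtracts the player's mean payoff in every exponent, which cancels from the fraction. Under either dynamics, positive weights stay positive and zero weights stay zero. In particular, every pure profile is a rest point.

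## 3 Stochastic Learning of Rules

Each proof compares a rule $r^i_k$ with a mixed rule $q\in\mathcal R_i$ of the same player. For such a comparison, put
$$d(\rho,\gamma)=\alpha^i(\rho)\big[u^i(r^i_k,\rho^{-i};\gamma)-u^i(q,\rho^{-i};\gamma)\big],\qquad D(\rho)=\int_G d(\rho,\gamma)\,d\mu(\gamma).$$
The function $D$ is continuous, and $D(\rho)<0$ exactly when $r^i_k$ earns less than $q$ against $\rho^{-i}$ in $\gamma_\infty$. By compactness, one constant $M>0$ bounds $|d|$ for all comparisons. For $0<c<M$, define the open set
$$U_c=\{\rho\in\mathcal R: D(\rho)<-2c\}.$$

Suppose $\rho^i_{j,0}>0$ whenever $q_j>0$. The relative weight of $r^i_k$ is then
$$X_t=\rho^i_{k,t}\Big/\prod_{j:\,q_j>0}(\rho^i_{j,t})^{q_j}.$$
The product is at most one, and the denominator of (1) cancels from $X_{t+1}$ because $\sum_jq_j=1$. Hence
$$\rho^i_{k,t}\le X_t,\qquad X_{t+1}=X_t\,e^{d(\rho_t,\gamma_t)}.\tag{2}$$

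**Lemma 1** *In this setting, let $\theta=c/M^2$.*

*(a) Almost surely, if $\rho_t\in U_c$ for all large $t$, then $\rho^i_{k,t}\to0$.*

*(b) For every $\eta>0$,*
$$P\big[\text{there is } t\ge0 \text{ with } \rho^i_{k,t}\ge\eta \text{ and } \rho_s\in U_c \text{ for all } s<t\big]\le(M/c)^2\,(X_0/\eta)^\theta.$$

**Proof.** We have $|\theta d|\le1$, and $e^x\le1+x+x^2$ for $|x|\le1$. So for $\rho\in U_c$,
$$\int_Ge^{\theta d(\rho,\gamma)}\,d\mu(\gamma)\le1-2c\theta+\theta^2M^2=1-(c/M)^2.$$
Fix $T\ge0$, and for $t\ge T$ let
$$Z_t=X_t^\theta\,\mathbf 1\{\rho_s\in U_c\text{ for }T\le s<t\}.$$
By (2), $Z_{t+1}=Z_t\,\mathbf 1\{\rho_t\in U_c\}\,e^{\theta d(\rho_t,\gamma_t)}$. Since $\gamma_t$ is independent of $(Z_t,\rho_t)$, it follows that $E[Z_{t+1}]\le(1-(c/M)^2)\,E[Z_t]$. Summing the geometric series gives
$$E\Big[\sum_{t\ge T}Z_t\Big]\le(M/c)^2\,E[X_T^\theta],\tag{3}$$
which is finite because $X_T\le X_0e^{MT}$.

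(a) By (3), almost surely the series converges for every $T$. On a path that stays in $U_c$ from time $T$ on, its terms are $X_t^\theta$. Thus $\rho^i_{k,t}\le X_t\to0$.

(b) Take $T=0$. On the event in question, some term of the series is at least $\eta^\theta$, and hence so is the sum. Apply Markov's inequality and (3). $\square$

### 3.1 Iterated Strict Dominance

Let $R=R^0\supset R^1\supset\cdots$ be nonempty product sets such that each rule in $R^m_i\setminus R^{m+1}_i$ earns strictly less in $\gamma_\infty$ than some fixed $q\in\mathcal R_i$ against every profile in $R^m_{-i}$. A rule removed at some stage of such a sequence is **iteratively strictly dominated**. Removal at the first stage is ordinary strict dominance.

**Proposition 1** *Let $\{\rho_t\}$ follow the stochastic dynamics from $\rho_0\in\operatorname{int}(\mathcal R)$. The weight of every iteratively strictly dominated rule tends to zero almost surely.*

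**Proof.** Suppose the weights of all rules removed before $R^m$ tend to zero almost surely; for $m=0$ this is vacuous. Then $\rho_t$ almost surely approaches the compact face $F$ of $\mathcal R$ spanned by $R^m$.

Compare a rule $r^i_k\in R^m_i\setminus R^{m+1}_i$ with a mixed rule $q$ that dominates it there. Then $D<0$ on $F$, so $F\subset U_c$ for some $c$. Since $U_c$ is open, almost surely $\rho_t\in U_c$ for all large $t$. Lemma 1(a) gives $\rho^i_{k,t}\to0$, which completes the induction. $\square$

### 3.2 Nash Equilibria

The next statement is made path by path. It contains the original assertion that an almost sure limit of the process is an equilibrium.

**Proposition 2** *Let $\{\rho_t\}$ follow the stochastic dynamics from $\rho_0\in\operatorname{int}(\mathcal R)$. Almost surely, if $\rho_t$ converges, then its limit is a Nash equilibrium of $\gamma_\infty$.*

**Proof.** Outside one null set, Lemma 1(a) holds for all comparisons of two pure rules and all rational $c\in(0,M)$. Take a path outside this set that converges, say to $\rho$.

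If $r^i_k$ is not a best reply to $\rho^{-i}$, compare it with a pure rule that is. Then $\rho\in U_c$ for some rational $c$. Hence $\rho_t\in U_c$ for all large $t$, and $\rho^i_k=\lim_t\rho^i_{k,t}=0$. So $\rho$ puts weight only on best replies. $\square$

For the local result we use the same notion of stability as Germano.

**Definition 3** *A rest point $\rho^*$ of the stochastic dynamics is **stochastically stable** if, for every neighborhood $V$ of $\rho^*$, $P[\rho_t\in V\text{ for all }t]\to1$ as $\rho_0\to\rho^*$. It is **stochastically asymptotically stable** if, in addition, $P[\rho_t\to\rho^*]\to1$ as $\rho_0\to\rho^*$.*

The following contains both his Proposition 3 and his Corollary 2.

**Proposition 3** *Let $\rho^*$ be a pure Nash equilibrium of $\gamma_\infty$ that is asymptotically stable under the average dynamics, or that is strict. Then $\rho^*$ is stochastically asymptotically stable. More precisely, for every neighborhood $V$ of $\rho^*$ there are $C,\theta>0$ such that, whenever $\delta=\|\rho_0-\rho^*\|\le\frac12$,*
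$$P\big[\rho_t\in V\text{ for all }t,\text{ and }\rho_t\to\rho^*\big]\ge1-C\delta^\theta.$$

**Proof.** Label the rules so that each player $i$ uses $r^i_1$ at $\rho^*$. The equilibrium is strict under either hypothesis. Indeed, suppose some player $i$ had a second pure best reply $r^i_k$. Every profile in which $i$ mixes $r^i_1$ and $r^i_k$ and the others play as in $\rho^*$ would then be a rest point of the average dynamics. These profiles accumulate at $\rho^*$, which excludes asymptotic stability.[^1]

Compare each $r^i_k$, $k\ne1$, with $q=r^i_1$, and let $L$ be the total number of these comparisons. In each of them $D(\rho^*)<0$ and $X_0=\rho^i_{k,0}/\rho^i_{1,0}\le2\delta$. Choose $c$ so that all $L$ sets $U_c$ contain $\rho^*$. Then choose $\eta>0$ so that
$$B=\{\rho\in\mathcal R:\rho^i_k<\eta\text{ for all }i\text{ and all }k\ne1\}$$
lies in $V$ and in all of these sets. Neither choice depends on $\rho_0$.

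If $\rho_t\notin B$ for some $t$, then at the first such $t$ some $\rho^i_{k,t}$ with $k\neq1$ is at least $\eta$, while all earlier states lie in $B$. By Lemma 1(b), this has probability at most $L(M/c)^2(2\delta/\eta)^\theta$. Otherwise the path stays in $B\subset V$. By Lemma 1(a), almost every such path has $\rho^i_{k,t}\to0$ for all $i$ and all $k\ne1$, that is, $\rho_t\to\rho^*$. $\square$

[^1]: This observation is standard; compare Ritzberger and Weibull (1995). It is the reason Germano's assumption that $\rho^*$ is regular can be omitted.

### 3.3 Empirical Frequencies and the Hannan Set

The **empirical frequency** of a rule profile $r\in R$ is
$$p_t(r)=\frac1t\sum_{s<t}\prod_i\rho^i_s(r^i).$$
The **Hannan set** consists of the distributions $p$ on $R$ with $\gamma^i_\infty(p)\ge\gamma^i_\infty(r^i_k,p^{-i})$ for all $i$ and $k$, where $p^{-i}$ is the marginal on the other players' rules.

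Proposition 4 of Germano (2004) asserts that, from an interior start, an almost sure limit of $p_t$ lies in the Hannan set. This is true when $\rho_t$ itself converges, by Proposition 2. It is false in general, as the next example shows. Two-cycles of the kind used here are known from Palaiopanos, Panageas, and Piliouras (2017), and their effect on regret from Chotibut, Falniowski, Misiurewicz, and Piliouras (2019).

**Example 1.** Let $G$ consist of the single game

| | 1 | 2 |
|---|---|---|
| **1** | 0, 0 | 1, 1 |
| **2** | 1, 1 | 0, 0 |

with the pure strategies as rules, and let $\alpha^1=\alpha^2=\log81$. If both players start with the same weight on rule 1, they share a common weight $x_t$ at all times, and (1) becomes
$$\frac{x_{t+1}}{1-x_{t+1}}=\frac{x_t}{1-x_t}\,81^{\,1-2x_t}.$$
From $x_0=\frac34$, the weight alternates between $\frac34$ and $\frac14$. Hence $p_t$ converges to the distribution with mass $\frac5{16}$ on each diagonal cell and $\frac3{16}$ on each other cell.

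Each player earns $\frac38$ under this distribution. Its marginals are uniform, so either fixed rule would earn $\frac12$. The limit is therefore outside the Hannan set. Rescaling the payoffs gives the same orbit for any common constant value of the $\alpha^i$.

The original argument infers the sign of each period's payoff difference from the limit of the time averages, an inference that is not valid for oscillating paths. The example also answers in the negative Germano's question of whether the dynamics is Hannan consistent.

## 4 Conclusion

The three parts of the folk theorem are the estimate (3) applied in three places: near the face of surviving rules, near a limit point, and near a strict equilibrium. No step requires the $\alpha^i$ to be small or the random path to track the average dynamics.

Independence of the games enters only through the conditional mean of $d(\rho_t,\gamma_t)$. The same proofs therefore apply when the law of $\gamma_t$ on $G$ depends on the history, provided the conditional expected payoffs of the rule profiles remain those of $\gamma_\infty$.
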